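# The Optimal Trajectory Length for Learning Nonlinear Dynamical Systems with Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $\theta_\star\in\mathbb R^d$ from one trajectory of $h_{t+1}=\phi(h_t,z_t;\theta_\star)+w_t$ when the population loss is one-point convex. Sattar and Oymak proved a guarantee for gradient descent that requires subexponential, Lipschitz gradients. Their sample size is multiplied by the mixing time and by a squared logarithm. We give a gradient method that requires only a variance bound on the gradient and removes the multiplicative logarithms. The mixing time no longer multiplies the contribution of the process noise. A lower bound for all estimators matches our sample size up to an absolute constant, provided the number of gradient steps is at most exponential in $d$. A second lower bound shows that black-box methods cannot shorten the burn-in even for smooth Gaussian systems. We also sharpen the guarantee for unmodified gradient descent.

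## 1 Introduction

A basic question in system identification is how long a system must be observed before its parameters can be computed accurately. For nonlinear systems, the samples are dependent and the least-squares loss is nonconvex. We consider the closed-loop state equation
$$h_{t+1}=\phi(h_t,z_t;\theta_\star)+w_t,\tag{1.1}$$
with state $h_t\in\mathbb R^n$, excitation $z_t$, noise $w_t$ and unknown parameter $\theta_\star\in\mathbb R^d$.

Sattar and Oymak [1, Theorem 5.2] treat systems with mixing time $L$ whose population loss is $\alpha$-one-point convex. They assume that the gradient noise has subexponential norm at most $\sigma_0+K\|\theta-\theta_\star\|$. They show that gradient descent reaches accuracy $\varepsilon$ from a trajectory of length
$$T\gtrsim d\,C_{\log}^2\,L\Big(\frac{\sigma_0^2}{\alpha^2\varepsilon^2}+\frac{K^2}{\alpha^2}\Big).\tag{1.2}$$
Here $C_{\log}$ is logarithmic in $T$ and in a Lipschitz constant of the empirical gradient. Later work removed the mixing time from the leading term for generalized linear systems [3] and for exact empirical risk minimizers [4, 5]. Those results do not provide an efficient algorithm for the general model (1.1).

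**Contributions:** We split the gradient noise into a martingale part of size $\sigma_0$ and a covariate part of size $\sigma_1$. The hypotheses of [1] allow $\sigma_1=\sigma_0$, and standard moment conditions give $\sigma_1=0$. Define
$$\Gamma(\varepsilon)=\frac{\sigma_0^2+L\sigma_1^2}{\alpha^2\varepsilon^2}+\frac{LK^2}{\alpha^2}.\tag{1.3}$$

- **Identification under finite variance:** A perturbed gradient method with $N$ steps succeeds with probability $1-\delta$ once $T\gtrsim(d+\log(N/\delta))\,\Gamma(\varepsilon)$. The sample gradients need only two moments and may be discontinuous in $\theta$.

- **Matching lower bounds:** Every estimator needs $T\gtrsim(d+\log(1/\delta))\,\Gamma(\varepsilon)$. For smooth Gaussian systems with subexponential gradients, the term $LK^2/\alpha^2$ is still necessary for every method that queries the model at fewer than $2^{d/2}$ parameters.

- **Unmodified gradient descent:** For the algorithm of [1], we replace $C_{\log}^2$ by one logarithm that does not grow with $T$. When $\sigma_1=0$, the leading error term does not involve $L$.

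**Organization:** §2 gives the assumptions. §3 shows that pointwise accuracy of a gradient estimator suffices for learning, and §4 handles temporal dependence. The main results are in §5, followed by an application in §6. Related work and conclusions are in §7 and §8. Complete proofs are in Appendices A and B.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathcal B(a,r)$ is a closed Euclidean ball. For a scalar random variable, $\|X\|_p$ is its $L^p$ norm and $\|X\|_{\psi_1}=\sup_{p\ge1}\|X\|_p/p$. The letters $c,C$ denote positive absolute constants, which we do not optimize. We write $a\vee b$ for the maximum and $\Delta=\theta-\theta_\star$.

## 2 Problem Setup

The sequences $(z_t)$ and $(w_t)$ are i.i.d. and independent of each other. We observe $h_0,\dots,h_T$ and $z_0,\dots,z_{T-1}$. Let $J(h,z;\theta)$ be the Jacobian of $\phi$ in $\theta$. For $x=(h,z,w)$, the gradient of the single-sample squared loss is
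$$\nabla\ell(\theta,x)=J(h,z;\theta)^\top\big(\phi(h,z;\theta)-\phi(h,z;\theta_\star)-w\big).$$
It is computable at $x_t=(h_t,z_t,w_t)$, because the residual equals $\phi(h_t,z_t;\theta)-h_{t+1}$. The empirical gradient is
$$\nabla\hat{\mathcal L}(\theta)=\frac1{T-L}\sum_{t=L}^{T-1}\nabla\ell(\theta,x_t).$$
For nonsmooth models, $J$ may be any jointly measurable substitute for the Jacobian. Throughout, we fix a radius $r$, an accuracy $\varepsilon\in(0,r/4]$, and constants $\beta\ge\alpha>0$.

### 2.1 Assumptions on the System

Let $h_t(a)$ be the state at time $t$ when $h_0=a$. The system is *incrementally $(C_\rho,\rho)$-stable*, with $C_\rho\ge1$ and $\rho\in(0,1)$, if all input and noise sequences satisfy
$$\|h_t(a)-h_t(a')\|\le C_\rho\rho^t\|a-a'\|\qquad\text{for all }a,a',t.\tag{2.1}$$
Stability in [1] is the case $a'=0$.

**Assumption 1 (Memory $L$).** One of the following holds.

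**(a) Truncation.** We have $h_0=0$. For $t\ge L$, let $\bar h_t$ be the state at time $t$ after a reset to zero at time $t-L+1$, and let $\bar x_t=(\bar h_t,z_t,w_t)$. On an event $\mathcal E$ of probability at least $1-p_0$,
$$\|\nabla\ell(\theta,x_t)-\nabla\ell(\theta,\bar x_t)\|\le\frac{\alpha}{128}(\|\Delta\|\vee\varepsilon)\tag{2.2}$$
for all $\theta\in\mathcal B(\theta_\star,r)$ and $L\le t<T$.

**(b) Gaussian inputs.** The system is stationary and satisfies (2.1). We have $z_t\sim\mathcal N(0,I)$ and $w_t\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$. The map $z\mapsto\phi(h,z;\theta_\star)$ is $B$-Lipschitz for every $h$, and
$$L\ge\frac{\log\big(5C_\rho^4(1+B^2/\sigma^2)\big)}{2(1-\rho)}.\tag{2.3}$$
In this case $\bar h_t=h_t$, $\bar x_t=x_t$, $p_0=0$, and $\mathcal E$ is the sure event.

Case (a) covers the systems of [1], as Lemma 4.1 shows. In case (b), $L$ does not depend on $n$, $T$ or $\varepsilon$, and no regularity of $\nabla\ell$ in the state is needed. Remark A.1 treats a start from zero in case (b). In both cases the $\bar x_t$ have a common law, and we define the population gradient by $g(\theta)=\mathbb E\nabla\ell(\theta,\bar x_t)$.

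### 2.2 Assumptions on the Loss

The next condition is Assumption 3 of [1].

**Assumption 2 (One-point convexity and smoothness).** On $\mathcal B(\theta_\star,r)$,
$$\langle\Delta,g(\theta)\rangle\ge\alpha\|\Delta\|^2,\qquad\|g(\theta)\|\le\beta\|\Delta\|.$$

Let $b(\theta,h,z)=\mathbb E_w\nabla\ell(\theta,(h,z,w))$. We split the gradient noise as $\nabla\ell(\theta,\bar x_t)-g(\theta)=\xi_t+\zeta_t$, where
$$\xi_t=\nabla\ell(\theta,\bar x_t)-b(\theta,\bar h_t,z_t),\qquad\zeta_t=b(\theta,\bar h_t,z_t)-g(\theta).$$
For fixed $\theta$, the $\xi_t$ are martingale differences.

**Assumption 3 (Gradient variance).** There are $\sigma_0,\sigma_1\ge0$ and $K\ge\alpha$ such that, for all $\theta\in\mathcal B(\theta_\star,r)$ and unit vectors $v$,
$$\|\langle v,\xi_t\rangle\|_2\le\sigma_0+K\|\Delta\|,\qquad\|\langle v,\zeta_t\rangle\|_2\le\sigma_1+K\|\Delta\|.$$
The *subexponential form* of this assumption has $\|\cdot\|_{\psi_1}$ in place of $\|\cdot\|_2$.

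Conditional expectation contracts every $L^p$ norm. Hence Assumption 5 of [1] implies the subexponential form with parameters $(2\sigma_0,\sigma_0,2K\vee\alpha)$.

One can usually take $\sigma_1=0$. Suppose that $\phi$ is continuously differentiable in $\theta$, that $\mathbb Ew_t=0$ and $\operatorname{Cov}(w_t)\preceq\sigma^2I$, and that $\mathbb E\|Jv\|^4\le K^2$ for unit $v$ throughout the ball. Then
$$\langle v,b\rangle=\int_0^1\langle J(\theta)v,J(\theta_\star+s\Delta)\Delta\rangle\,ds,\qquad \xi_t=-J^\top w_t.$$
So Assumption 3 holds with $\sigma_0=\sigma\sqrt K$ and $\sigma_1=0$.

## 3 Statistical Learning from Pointwise Gradient Estimates

The logarithms in (1.2) come from a covering argument, which is used because the iterates depend on the data. We avoid it by adding a small Gaussian perturbation to each step.

**Perturbed descent.** The inputs are an initial point $\vartheta_0$, an integer $u\ge d$, and gradient estimators $G_R$ indexed by a scale $R$. Set
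$$q=\alpha^2/\beta^2,\qquad\eta=\alpha/\beta^2,\qquad M=\lceil16/q\rceil.$$
Stage $i=0,1,\dots$ uses $R=R_i=2^{-i-1}r$ and $s^2=R^2/(128u)$. With fresh standard Gaussian vectors $\omega_j$, it computes
$$\theta_0=\vartheta_i+s\,\omega_0,\qquad\theta_{j+1}=\theta_j-\eta G_R(\theta_j)+\sqrt q\,s\,\omega_{j+1}\quad(0\le j<M).\tag{3.1}$$
Its output $\vartheta_{i+1}$ is the projection of $\theta_M$ onto $\mathcal B(\vartheta_i,R)$. All steps reuse the same data. The number of steps taken before the scale falls to $\varepsilon$ is
$$N=M\,\lceil\log_2(r/(2\varepsilon))\rceil.\tag{3.2}$$

**Theorem 3.1 (Pointwise accuracy suffices).** *Suppose Assumption 2 holds, $\|\vartheta_0-\theta_\star\|\le r/2$, and $u\ge d+\log(N/\delta)$ with $\delta\in(0,1)$. Let $\mathcal E$ be an event determined by the data. Suppose that for every $R\in(\varepsilon,r/2]$ and every fixed $\theta\in\mathcal B(\theta_\star,2R)$,*
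$$\mathbb P\big(\mathcal E\cap\{\|G_R(\theta)-g(\theta)\|>\alpha R/16\}\big)\le e^{-150u}.\tag{3.3}$$
*Then, with probability at least $\mathbb P(\mathcal E)-\delta$,*
$$\|\vartheta_i-\theta_\star\|\le2^{-i-1}r\vee3\varepsilon\qquad\text{for all }i\ge0.\tag{3.4}$$

**Proof sketch:** We compare each stage with a reference chain that starts near $\theta_\star$ and follows $g$. The reference chain is independent of the data, so it rarely visits a point where $G_R$ is inaccurate. The likelihood ratio between the chains has second moment $e^{O(u)}$, regardless of $\beta/\alpha$. ∎

To obtain (3.3) from two moments, we use the spectral filter of robust statistics [13, 14].

**Filter with scale $\nu$.** Given $Y_1,\dots,Y_k\in\mathbb R^d$, start with weights $p_i=1$ and repeat the following steps.

1. Compute $\bar Y=\sum p_iY_i/\sum p_i$ and $\Sigma=\sum p_i(Y_i-\bar Y)(Y_i-\bar Y)^\top$.
2. If $\|\Sigma\|\le3k\nu^2$, return $\bar Y$.
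3. Otherwise take a top unit eigenvector $v$ of $\Sigma$ and set $t_i=\langle v,Y_i-\bar Y\rangle^2$. Multiply each $p_i$ by $1-t_i/\max_{j:p_j>0}t_j$.

If all weights vanish, return $0$. Each round sets another weight to zero, so there are at most $k$ rounds. The following guarantee does not require independence.

**Lemma 3.2 (Filtering dependent vectors).** *Let $\tau\ge d$ be an integer and $k=320\tau$. Suppose the random vectors $Z_1,\dots,Z_k$ satisfy $\mathbb EZ_iZ_i^\top\preceq(\nu^2/640)I$ and*
$$\mathbb E\prod_iF_i(Z_i)\le\prod_i\|F_i(Z_i)\|_4\qquad\text{for all measurable }F_i\ge0.$$
*With probability at least $1-e^{-\tau}$, the following holds. Whenever $\|Y_i-\mu-Z_i\|\le\nu/2$ for all $i$, the filter returns a point within $2\nu$ of $\mu$.*

## 4 Dependence Along a Single Trajectory

We first check Assumption 1(a), using the truncation argument of [1, §4].

**Lemma 4.1 (Truncation).** *Suppose $h_0=0$, (2.1) holds with $a'=0$, and $\phi$ is differentiable in $\theta$. Suppose that, with probability at least $1-p_0$, the following bounds hold along the trajectory for all $\theta\in\mathcal B(\theta_\star,r)$:*

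- *$\|h_t\|\le H$ and $\|w_t\|\le W$;*
- *the Jacobians at $(h_t,z_t)$ and $(\bar h_t,z_t)$ have norm at most $C_J$ and differ by at most $D_J\|h_t-\bar h_t\|$.*

*Then Assumption 1(a) holds if*
$$L\ge1+\frac1{1-\rho}\log\Big(1\vee\frac{128\,C_\rho HD_J(W/\varepsilon+2C_J)}{\alpha}\Big).$$

These are the boundedness and regularity conditions used in [1]. The bounds enter only through a logarithm, so they may grow polynomially in $T/p_0$, as happens with heavy tails.

The next theorem contains all the information about dependence that we need.

**Theorem 4.2 (Decoupling).** *Under Assumption 1, the following hold for time intervals in $[L,T-1]$.*

*(i) For every square-integrable $F$ and every interval $\mathcal I$,*
$$\operatorname{Var}\Big(\sum_{t\in\mathcal I}F(\bar h_t,z_t)\Big)\le6L|\mathcal I|\operatorname{Var}F(\bar h_L,z_L).$$

*(ii) Let $\mathcal I_1,\dots,\mathcal I_k$ be intervals with at least $L$ unused times between consecutive ones. If $F_i\ge0$ is a function of $(\bar x_t)_{t\in\mathcal I_i}$, then $\mathbb E\prod_iF_i\le\prod_i\|F_i\|_4$.*

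**Proof sketch:** In case (a), distant samples are independent. In case (b), stability yields a Harnack inequality and a transportation inequality, both independent of the dimension. Together they show that the $L$-step transition operator is a contraction from $L^2$ to $L^4$. ∎

## 5 Main Results

### 5.1 Identification under Finite Variance

Set $k=48000u$ and $m=\lfloor(T-L)/(2k)\rfloor$. Starting at time $L$, form $2k$ consecutive intervals of length $m$ and keep every other one. Let $Y_i(\theta)$ be the average of $\nabla\ell(\theta,x_t)$ over the $i$th kept interval. The *filtered gradient* $G_R(\theta)$ is the output of the filter on $Y_1(\theta),\dots,Y_k(\theta)$ with $\nu=\alpha R/32$.

**Theorem 5.1 (Optimal identification).** *Suppose Assumptions 1–3 hold and $\|\vartheta_0-\theta_\star\|\le r/2$. Let $\delta\in(0,1)$ and $u=\lceil d+\log(N/\delta)\rceil$, with $N$ as in (3.2). If*
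$$T\ge C\,u\Big(\frac{\sigma_0^2+L\sigma_1^2}{\alpha^2\varepsilon^2}+\frac{LK^2}{\alpha^2}\Big),$$
*then perturbed descent with the filtered gradient satisfies (3.4) with probability at least $1-p_0-\delta$.*

**Proof sketch:** The martingale part of a block average has variance of order $1/m$, and the covariate part has variance of order $L/m$. Lemma 3.2 converts these bounds into (3.3). ∎

When $\sigma_1=0$, a burn-in of $T\gtrsim LuK^2/\alpha^2$ gives an error of order
$$\frac{\sigma_0}{\alpha}\sqrt{\frac{d+\log(N/\delta)}{T}}.$$
The corresponding error in [1] is $(\sigma_0/\alpha)\,C_{\log}\sqrt{Ld/T}$. Each step uses at most $T$ sample gradients and $O(u)$ eigenvector computations. The method does not use the values of $\sigma_0$, $\sigma_1$ or $K$.

### 5.2 Descent on the Empirical Loss

With light tails, the filter can be dropped at the price of a term of lower order in $1/\varepsilon$. With Lipschitz gradients, the perturbation can be dropped as well. Write
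$$\Gamma'(\varepsilon)=\Gamma(\varepsilon)+\frac{L\sigma_0}{\alpha\varepsilon},\qquad\bar G(\theta)=\frac1{T-L}\sum_{t=L}^{T-1}\nabla\ell(\theta,\bar x_t).$$

**Theorem 5.2 (Empirical gradient).** *Suppose Assumptions 1 and 2 hold, together with the subexponential form of Assumption 3.*

*(i) Let $u$ and $\vartheta_0$ be as in Theorem 5.1. If $T\ge Cu\,\Gamma'(\varepsilon)$, the conclusion of that theorem holds with $G_R=\nabla\hat{\mathcal L}$.*

*(ii) Suppose also that, with probability at least $1-p_1$, both $g$ and $\bar G$ are $L_{\mathcal D}$-Lipschitz on $\mathcal B(\theta_\star,r)$. Let*
$$T\ge C\Big(d\log\frac{eL_{\mathcal D}}{\alpha}+\log\frac{\log(r/\varepsilon)}{\delta}\Big)\Gamma'(\varepsilon).$$
*With probability at least $1-p_0-p_1-\delta$, the iterates $\theta_{j+1}=\theta_j-\eta\nabla\hat{\mathcal L}(\theta_j)$ from any $\theta_0\in\mathcal B(\theta_\star,r)$ satisfy*
$$\|\theta_j-\theta_\star\|\le\Big(1-\frac{\alpha^2}{4\beta^2}\Big)^j\|\theta_0-\theta_\star\|\vee\varepsilon\qquad\text{for all }j.$$

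Part (ii) concerns the algorithm and the initialization region of [1]. Its Lipschitz hypothesis follows from Assumption 4 of [1], applied as in that paper to each of the $L$ i.i.d. subsequences of $(\bar x_t)$.

### 5.3 Lower Bounds

**Theorem 5.3 (All estimators).** *Fix $d,L\ge1$, $\beta\ge\alpha>0$, $K\ge3\alpha$, $\sigma_0,\sigma_1\ge0$, $r=4\varepsilon$ and $\delta\le1/16$. There is a stable model, linear in $\theta$, that satisfies Assumptions 1(a), 2 and 3 for every $\theta_\star\in\mathcal B(0,r/2)$, with zero truncation error. Any estimator that knows the model, and has error at most $\varepsilon$ with probability at least $1-\delta$ for all these $\theta_\star$, requires*
$$T\ge c\,(d+\log(1/\delta))\,\Gamma(\varepsilon).$$
*If $\sigma_1=0$, the same holds for every $r\ge4\varepsilon$.*

Thus Theorem 5.1 is minimax optimal up to an absolute constant whenever $N\le e^d/\delta$.

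The burn-in example in Theorem 5.3 has heavy-tailed gradients. The next result shows that light tails do not shorten the burn-in of gradient methods. A *black-box algorithm* sees the whole trajectory but accesses the model only through adaptive queries. A query at $\theta$ returns the entire functions $\phi(\cdot,\cdot;\theta)$ and $J(\cdot,\cdot;\theta)$. All the methods above are of this type.

**Theorem 5.4 (Black-box algorithms).** *Let $d\ge2$, $\rho\in(0,1)$, $\kappa\ge C$, $\sigma\in(0,1]$ and $\delta\le1/16$. There is a family of smooth systems, indexed by $\theta_\star\in\mathcal B(0,1/4)$, that satisfies:*

- *Assumption 1(b) with $L=\lceil1/(1-\rho)\rceil$;*
- *Assumption 2 with $r=1/2$ and $\beta/\alpha=\kappa$;*
- *the subexponential form of Assumption 3 with $K/\alpha=\kappa$, $\sigma_1=0$ and $\sigma_0\le C\sigma$.*

*Suppose a black-box algorithm makes at most $2^{d/2}-1$ queries and has error at most $1/8$ with probability at least $1-\delta$ on every member of the family. Then*
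$$T\ge c\,L\kappa^2(d+\log(1/\delta)).$$

The bound is uniform in $\sigma$, so it persists as the process noise tends to zero.

## 6 Application

Consider the state equation $h_{t+1}=\varphi(\Theta_\star h_t)+z_t+w_t$, with $z_t\sim\mathcal N(0,I_n)$ and $w_t\sim\mathcal N(0,\sigma^2I_n)$. The activation $\varphi$ acts entrywise and has all difference quotients in $[\gamma,1]$, where $\gamma>0$. This includes the leaky ReLU, which the second-derivative hypothesis of [1, Corollary 6.2] excludes.

**Corollary 6.1.** *Suppose this system is stationary and satisfies (2.1), and that the rows of $\Theta_\star$ have norm at most $r/2$. Choose $L$ by (2.3) with $B=1$, and set*
$$\alpha=\gamma^2(1+\sigma^2),\qquad\Lambda=\frac{C_\rho^2(1+\sigma^2)}{1-\rho^2}+\|\mathbb Eh_0\|^2,\qquad\beta=C\Lambda.$$
*Run the method of Theorem 5.1 on each row, starting from zero, with failure probability $\delta/n$. With probability at least $1-\delta$, all rows are recovered to accuracy $3\varepsilon$, provided*
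$$T\ge C\big(n+\log(N/\delta)\big)\Big(\frac{\sigma^2\Lambda}{\alpha^2\varepsilon^2}+\frac{L\Lambda^2}{\alpha^2}\Big).$$

For odd $\varphi$, symmetry gives $\mathbb Eh_0=0$. The two terms then scale as $(1-\rho)^{-1}$ and $(1-\rho)^{-3}$, compared with $(1-\rho)^{-3}$ and $(1-\rho)^{-5}$ in [1]. For this particular model, the specialized method of [3] has better dependence on $\rho$, with additional logarithmic factors in $n$ and $T$.

## 7 Related Work

The closest work is [1], from which we take the model, the one-point convexity framework, the form of the noise bound and the truncation device.

For generalized linear systems, Foster, Rakhlin and Sarkar [2] analyze GLMtron. Jain, Kowshik, Nagaraj and Netrapalli [3] obtain mixing-free rates and also treat noise with four moments. Both rely on the generalized linear structure. For general function classes, Ziemann and Tu [4] and Ziemann, Tu, Pappas and Matni [5] confine the mixing time to lower-order terms. They study exact empirical risk minimizers under norm-equivalence conditions and do not need one-point convexity. Our results control the iterates of an algorithm, need only a gradient variance, and determine the burn-in as well as the leading term. The blocked Bernstein estimate in the proof of Theorem 5.2 follows the approach of [5]. Recent single-trajectory results for other nonlinear model classes include [6, 7].

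Nagaraj et al. [8] prove mixing-time lower bounds for linear regression with Markovian data, and distinguish independent noise from state-dependent noise. Our parameters $\sigma_0$ and $\sigma_1$ reflect the same distinction. High-probability bounds for stochastic gradient descent with Markovian noise under the Polyak–Łojasiewicz condition appear in [9, 10].

Robust gradient methods commonly handle adaptivity by sample splitting [11] or by nets [12]. Filtering block means is known for independent data [13, 14]. Our proof of Lemma 3.2 combines it with Gaussian rounding, as in [15], and the variational method of [16]. Comparing the path law of a noisy gradient method with a reference law is a standard source of generalization bounds [17]. Theorem 3.1 uses a localized form of this idea, in which contraction keeps the cost of each stage at $O(u)$.

The Gaussian case of Theorem 4.2 adapts Wang's Harnack inequalities by change of measure [18], and an argument of Bobkov, Gentil and Ledoux [19], to condition (2.1). Hiding the minimizer in a small ball, as in Theorem 5.4, is a classical device in oracle complexity [20].

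## 8 Conclusions

Under one-point convexity and a gradient variance bound, the optimal trajectory length is of order $(d+\log(1/\delta))\,\Gamma(\varepsilon)$ in the regime $N\le e^d/\delta$, and a gradient method attains it. Optimality here treats $L$ as a given parameter; we do not claim that the logarithm in Lemma 4.1 is always needed. It remains open whether the additive $\log N$ can be removed, and whether unperturbed descent needs the factor $\log(eL_{\mathcal D}/\alpha)$.

## A Proofs of the Upper Bounds

### A.1 Proof of Theorem 3.1

Fix a stage with $R>\varepsilon$. Condition on the data and the earlier stages, and suppose $\|\vartheta_i-\theta_\star\|\le R$. Write $\mathcal B=\mathcal B(\theta_\star,2R)$ and
$$\mathcal A=\{\theta\in\mathcal B:\|G_R(\theta)-g(\theta)\|>\alpha R/16\}.$$
Let $\tilde g=g$ on $\mathcal B$ and $\tilde g(\theta)=\alpha\Delta$ elsewhere. Let $e=G_R-g$ on $\mathcal B\setminus\mathcal A$ and $e=0$ elsewhere.

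Define $\tilde\theta_j$ by (3.1), with the same Gaussian vectors and with $\tilde g+e$ in place of $G_R$. This chain equals the actual chain if $\tilde\theta_0,\dots,\tilde\theta_{M-1}$ all lie in $\mathcal B\setminus\mathcal A$.

**Contraction.** Assumption 2 gives $\|\Delta-\eta\tilde g(\theta)\|^2\le(1-q)\|\Delta\|^2$ for every $\theta$. Also $\eta\|e\|\le(q/2)(R/8)$. Since $\sqrt{1-q}\le1-q/2$, convexity of the square shows that $y=\Delta-\eta(\tilde g+e)(\theta)$ satisfies
$$\|y\|^2\le(1-q/2)\|\Delta\|^2+qR^2/128.$$
For a standard Gaussian vector $\omega$ and $2\lambda a^2<1$,
$$\log\mathbb Ee^{\lambda\|y+a\omega\|^2}=\frac{\lambda\|y\|^2}{1-2\lambda a^2}-\frac d2\log(1-2\lambda a^2).$$
Take $\lambda=16u/R^2$, so that $2\lambda s^2=1/4$, and put $A_j=\log\mathbb E\exp(\lambda\|\tilde\theta_j-\theta_\star\|^2)$. We use the inequalities $(1-q/2)/(1-q/4)\le1-q/4$ and $-\log(1-x)\le4x/3$ for $0\le x\le1/4$. With Jensen's inequality, they give
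$$A_0\le\frac{64u}3+\frac d6\le22u,\qquad A_{j+1}\le\Big(1-\frac q4\Big)A_j+\frac{qu}6+\frac{qd}6.$$
Hence $A_j\le22u$ for all $j$, and $A_M\le22e^{-4}u+4u/3\le2u$. By Markov's inequality,
$$\mathbb P(\tilde\theta_j\notin\mathcal B)\le e^{-42u},\qquad\mathbb P(\|\tilde\theta_M-\theta_\star\|>R/2)\le e^{-2u}.\tag{A.1}$$

**Change of measure.** Let $\mathsf P$ be the conditional law of $(\tilde\theta_0,\dots,\tilde\theta_M)$. Let $\mathsf Q$ be the law obtained by replacing $\vartheta_i$ with $\theta_\star$ and $e$ with $0$. The measure $\mathsf Q$ is deterministic.

If $f_1,f_0$ are Gaussian densities with covariance $a^2I$ and means at distance $D$, then $\int f_1^2/f_0=e^{D^2/a^2}$. This factor is at most $e^{128u}$ for the initial point, and at most $e^{qu/2}$ for each transition. Integrating from the last coordinate to the first, and using $Mq\le17$, we get
$$\int(d\mathsf P/d\mathsf Q)^2\,d\mathsf Q\le e^{137u}.$$
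Let $\mathcal V$ be the set of paths that visit $\mathcal A$ before time $M$. Cauchy–Schwarz gives $\mathsf P(\mathcal V)\le e^{68.5u}\mathsf Q(\mathcal V)^{1/2}$. The right side depends only on the data, and by Fubini and (3.3),
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathsf Q(\mathcal V)]\le Me^{-150u}.$$
So the joint probability that $\mathcal E$ holds, that $\|\vartheta_i-\theta_\star\|\le R$, and that the modified chain visits $\mathcal A$ before time $M$ is at most $\sqrt M e^{-6.5u}$.

**Finalizing the proof.** The ball $\mathcal B(\vartheta_i,R)$ contains $\theta_\star$, so the projection cannot increase the error. Combining the last bound with (A.1),
$$\mathbb P\big(\mathcal E,\ \|\vartheta_i-\theta_\star\|\le R_i,\ \|\vartheta_{i+1}-\theta_\star\|>R_{i+1}\big)\le3Me^{-2u}.$$
Exactly $i_0=N/M$ stages have $R_i>\varepsilon$. Their total failure probability is at most $3Ne^{-2u}\le\delta$. If none fails, then $\|\vartheta_i-\theta_\star\|\le R_i$ for $i\le i_0$. By the projections, all later stages together move the output by at most $2R_{i_0}$. Since $R_{i_0}\le\varepsilon$, this proves (3.4). ∎

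### A.2 Proof of Lemma 3.2

**A large well-behaved subset.** Put $F(y)=\sum_i\min\{\langle y,Z_i\rangle^2/\nu^2,1\}$. The product hypothesis and the bound $e^x\le1+2x$ on $[0,1]$ give
$$\mathbb Ee^{F(y)/4}\le(1+\|y\|^2/320)^{k/4}\le e^{\tau\|y\|^2/4}.$$
Let $\gamma_0=\mathcal N(0,I/\tau)$. Then $\mathbb E\int e^{F/4}d\gamma_0\le2^{d/2}\le e^{\tau/2}$. Hence, with probability at least $1-e^{-\tau}$, we have $\int e^{F/4}d\gamma_0\le e^{3\tau/2}$. We work on this event.

For $V\succeq0$ with trace one, let $\gamma_V=\mathcal N(0,V+I/\tau)$. Then
$$\mathrm{KL}(\gamma_V\|\gamma_0)=\tfrac12\big(\tau-\log\det(I+\tau V)\big)\le\tau/2.$$
The variational inequality $\int f\,d\gamma_V\le\mathrm{KL}(\gamma_V\|\gamma_0)+\log\int e^fd\gamma_0$ gives $\int F\,d\gamma_V\le8\tau$.

For a standard normal $\omega$ and $a\ge0$,
$$\mathbb E\min\{a\omega^2,1\}\ge\min\{a,1\}\,\mathbb E\min\{\omega^2,1\}\ge\tfrac12\min\{a,1\}.$$
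Therefore, for every such $V$,
$$\min_{a\in[0,1]^k}\sum_i\Big(a_i\frac{Z_i^\top VZ_i}{\nu^2}+1-a_i\Big)=\sum_i\min\Big\{\frac{Z_i^\top VZ_i}{\nu^2},1\Big\}\le16\tau=\frac k{20}.$$
By the minimax theorem, a single vector $a$ achieves the bound $k/20$ for all $V$. The set $\mathcal G=\{i:a_i\ge1/2\}$ then satisfies $|\mathcal G^c|\le k/10$ and $\sum_{\mathcal G}Z_iZ_i^\top\preceq(k\nu^2/10)I$. Since $\|Y_i-\mu-Z_i\|\le\nu/2$,
$$\sum_{i\in\mathcal G}(Y_i-\mu)(Y_i-\mu)^\top\preceq\Big(\frac15+\frac12\Big)k\nu^2I\preceq k\nu^2I.\tag{A.2}$$

**Analysis of the filter.** We show by induction that the weight removed from $\mathcal G$ never exceeds the weight removed from $\mathcal G^c$. While this holds, $p_{\mathcal G}:=\sum_{\mathcal G}p_i\ge0.8k$, and the weight on $\mathcal G^c$ is at most $p_{\mathcal G}/8$.

Let $\bar Y_{\mathcal G}$ be the weighted mean on $\mathcal G$. Apply Cauchy–Schwarz to the identity $p_{\mathcal G}(\bar Y_{\mathcal G}-\bar Y)=-\sum_{\mathcal G^c}p_i(Y_i-\bar Y)$, and separately to (A.2). This yields
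$$p_{\mathcal G}\|\bar Y_{\mathcal G}-\bar Y\|^2\le\|\Sigma\|/8,\qquad p_{\mathcal G}\|\bar Y_{\mathcal G}-\mu\|^2\le k\nu^2.\tag{A.3}$$
If $\|\Sigma\|>3k\nu^2$, then
$$\sum_{\mathcal G}p_it_i=\sum_{\mathcal G}p_i\langle v,Y_i-\bar Y_{\mathcal G}\rangle^2+p_{\mathcal G}\langle v,\bar Y_{\mathcal G}-\bar Y\rangle^2\le k\nu^2+\frac{\|\Sigma\|}8<\frac{\|\Sigma\|}2.$$
Since $\sum_ip_it_i=\|\Sigma\|$, the update removes less weight from $\mathcal G$ than from $\mathcal G^c$. This completes the induction. At termination, (A.3) gives
$$\|\bar Y-\mu\|\le\big(\sqrt{15/32}+\sqrt{5/4}\big)\nu\le2\nu.\qquad∎$$

### A.3 Proof of Lemma 4.1

Stability gives $D:=\|h_t-\bar h_t\|\le C_\rho\rho^{L-1}H$. The residual in $\nabla\ell$ equals $\int_0^1J(\theta_\star+s\Delta)\Delta\,ds-w_t$. Its norm is at most $C_J\|\Delta\|+W$, and truncation changes it by at most $D_JD\|\Delta\|$. The gradient therefore changes by at most $D_JD(W+2C_J\|\Delta\|)$. The choice of $L$ gives (2.2). ∎

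### A.4 Proof of Theorem 4.2

In case (a), $\bar x_t$ is a function of the inputs and noise at times $t-L+1,\dots,t$. Covariances vanish at lags of $L$ or more, and the $F_i$ in (ii) are independent. Both claims follow.

We now consider case (b). Let $P$ be the transition operator of the state.

**The stationary law.** Start the system from zero at time $-j$. The resulting states at time $0$ for $j$ and $j+1$ differ by at most $C_\rho\rho^j\|\phi(0,z_{-j-1};\theta_\star)+w_{-j-1}\|$. They therefore converge in $L^2$. The limit law $\pi$ is stationary, and (2.1) makes it the only stationary law.

A change of size $a$ in $(z_{-i-1},w_{-i-1}/\sigma)$ moves the state at time $0$ by at most $C_\rho\rho^i\sqrt{B^2+\sigma^2}\,a$. By Cauchy–Schwarz, as in [1, Appendix B], each approximating state is a $\sqrt S$-Lipschitz function of a standard Gaussian vector, where
$$S=\frac{C_\rho^2(B^2+\sigma^2)}{1-\rho^2}.\tag{A.4}$$
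We use the Gaussian infimum-convolution inequality (see [19]). For a standard Gaussian vector $\omega$ and a bounded continuous function $U$, it states that
$$\mathbb E\exp\Big(\inf_y\big\{U(y)+\tfrac12\|\omega-y\|^2\big\}\Big)\le\exp(\mathbb EU(\omega)).$$
Apply it to the composition of $U$ with each Lipschitz map and pass to the limit. The limit is justified because the infimum convolution is bounded and continuous. We obtain
$$\int\exp\Big(\inf_y\Big\{U(y)+\frac{\|x-y\|^2}{2S}\Big\}\Big)\pi(dx)\le\exp\Big(\int U\,d\pi\Big).\tag{A.5}$$

**A Harnack inequality.** We claim that for bounded $f\ge0$,
$$(P^tf(x))^2\le P^t(f^2)(y)\,e^{c_t\|x-y\|^2},\qquad c_t=\frac{C_\rho^2(1-\rho^2)}{\sigma^2(\rho^{-2t}-1)}.\tag{A.6}$$
Let $a_j=\rho^{-2j}/\sum_{i=1}^t\rho^{-2i}$ and $y_j=y+(a_1+\dots+a_j)(x-y)$. Using common inputs and noise, set $\tilde h_j=h_j(y_j)$. Then $\tilde h_0=y$, $\tilde h_t=h_t(x)$, and
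$$\tilde h_j=\phi(\tilde h_{j-1},z_{j-1};\theta_\star)+w_{j-1}+D_j,\qquad D_j=h_j(y_j)-h_j(y_{j-1}).$$
The noise $w_{j-1}$ cancels in $D_j$, so $D_j$ depends only on the excitations and on earlier noise. By (2.1),
$$\sum_j\|D_j\|^2\le C_\rho^2\|x-y\|^2\sum_j\rho^{2j}a_j^2=\sigma^2c_t\|x-y\|^2.$$
Consider the density
$$Z=\exp\Big(-\sum_j\frac{\langle D_j,w_{j-1}\rangle}{\sigma^2}-\sum_j\frac{\|D_j\|^2}{2\sigma^2}\Big).$$
Under it, the vectors $w_{j-1}+D_j$ are i.i.d. $\mathcal N(0,\sigma^2I)$ and independent of the excitations, whose law is unchanged. Thus $\mathbb E[Zf^2(\tilde h_t)]=P^t(f^2)(y)$.

Also, $Z^{-1}$ is a mean-one exponential martingale multiplied by $\exp(\sum_j\|D_j\|^2/\sigma^2)$. Hence $\mathbb EZ^{-1}\le e^{c_t\|x-y\|^2}$. Cauchy–Schwarz now proves (A.6).

**Hypercontractivity.** Condition (2.3) gives $c_LS\le1/4$. Let $f$ lie between two positive constants, and put $U=2\log P^L(f^2)$. This function is bounded, and it is continuous because of the Gaussian noise. By (A.6),
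$$4\log P^Lf(x)\le U(y)+\frac{\|x-y\|^2}{2S}\qquad\text{for all }y.$$
By (A.5) and Jensen's inequality, $\int(P^Lf)^4d\pi\le(\int f^2d\pi)^2$. By approximation, and since $P$ contracts $L^4(\pi)$,
$$\|P^tf\|_4\le\|f\|_2\qquad\text{for all }t\ge L\text{ and }f\in L^2(\pi).\tag{A.7}$$

**Proof of (i).** Apply (A.7) to $1+af$, with $f$ bounded and centered, and compare the terms of order $a^2$. This gives $\|P^Lf\|_2\le3^{-1/2}\|f\|_2$, which extends to all centered $f\in L^2(\pi)$.

For centered $F$, put $\bar F(h)=\mathbb E_zF(h,z)$. The covariance at lag $j\ge1$ is $\mathbb E[F(h_0,z_0)P^{j-1}\bar F(h_1)]$. Its absolute value is at most $3^{-\lfloor(j-1)/L\rfloor/2}\operatorname{Var}F$. Claim (i) follows from $1+2L/(1-3^{-1/2})\le6L$.

**Proof of (ii).** Write $\mathcal I_i=[s_i,e_i-1]$, so that $s_{i+1}-e_i\ge L$. Let $V_i(h)=\mathbb E[F_i\cdots F_k\mid h_{s_i}=h]$. The Markov property, Hölder's inequality and (A.7) give
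$$\|V_i\|_2\le\big\|F_i\cdot(P^{s_{i+1}-e_i}V_{i+1})(h_{e_i})\big\|_2\le\|F_i\|_4\|V_{i+1}\|_2.$$
Iterate this bound, using $\|V_k\|_2\le\|F_k\|_4$ and $\mathbb E\prod_iF_i\le\|V_1\|_2$. ∎

**Remark A.1 (Start from zero).** Let $f(h)$ be the failure probability of a procedure when the initial state is $h$, and suppose $\int f\,d\pi\le\delta$. Take logarithms in (A.6) with $x=0$ and average over $y\sim\pi$. This gives $(P^tf(0))^2\le\delta\exp(c_t\mathbb E_\pi\|h\|^2)$. So a trajectory started from zero has failure probability at most $\sqrt{e\delta}$ after we discard its first
$$t\ge\frac{\log(1+C_\rho^2\mathbb E_\pi\|h\|^2/\sigma^2)}{2(1-\rho)}$$
samples. This cost is additive in $T$.

### A.5 Proof of Theorem 5.1

Fix $R\in(\varepsilon,r/2]$ and $\theta\in\mathcal B(\theta_\star,2R)$. Let $Z_i$ be the average of $\xi_t+\zeta_t$ over the $i$th kept interval. Since $\Gamma(\varepsilon)\ge L$, a large enough $C$ ensures $m\ge L$ and $m\ge T/(8k)$. Theorem 4.2(ii) then supplies the product hypothesis of Lemma 3.2.

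Martingale differences are orthogonal. Together with Theorem 4.2(i), this gives, for unit $v$,
$$\mathbb E\langle v,Z_i\rangle^2\le\frac2m\big[(\sigma_0+2KR)^2+6L(\sigma_1+2KR)^2\big]\le\frac{112\,\alpha^2R^2\,\Gamma(\varepsilon)}m.$$
For large enough $C$, this is at most $\nu^2/640$, where $\nu=\alpha R/32$.

On $\mathcal E$, condition (2.2) gives $\|Y_i(\theta)-g(\theta)-Z_i\|\le\alpha R/64=\nu/2$. In case (b) this difference is zero. Lemma 3.2 with $\tau=150u$ proves (3.3), and Theorem 3.1 completes the proof. ∎

### A.6 Proof of Theorem 5.2

**Pointwise concentration.** Fix $\theta\in\mathcal B(\theta_\star,r)$ and a unit vector $v$. Put $a_0=\sigma_0+K\|\Delta\|$ and $a_1=\sigma_1+K\|\Delta\|$. Cut $[L,T-1]$ into intervals of length $L$, the last possibly shorter. Let $X_j$ be the sum of $\langle v,\xi_t+\zeta_t\rangle$ over the $j$th interval.

The triangle inequality, with Burkholder's inequality for the martingale part, gives
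$$\|X_j\|_{\psi_1}\le L(a_0+a_1),\qquad\|X_j\|_4\le C(\sqrt L\,a_0+La_1).$$
Since $X_j$ is centered, for $|\lambda|\le c/(L(a_0+a_1))$ we have
$$\mathbb Ee^{\lambda X_j}\le1+\tfrac12\lambda^2\|X_j\|_4^2\big(\mathbb Ee^{2|\lambda X_j|}\big)^{1/2}\le\exp\big(C\lambda^2L(a_0^2+La_1^2)\big).$$
Separate the odd and even intervals by Cauchy–Schwarz and apply Theorem 4.2(ii). After decreasing $c$,
$$\mathbb Ee^{\lambda\sum_jX_j}\le\prod_j(\mathbb Ee^{8\lambda X_j})^{1/8}\le\exp\big(C\lambda^2T(a_0^2+La_1^2)\big).$$
Now apply Chernoff's bound on a $1/2$-net of the unit sphere with at most $5^d$ points. For $\tau\ge d$ and $T\ge2L$, with probability at least $1-e^{-\tau}$,
$$\|\bar G(\theta)-g(\theta)\|\le C\sqrt{\frac{(a_0^2+La_1^2)\tau}T}+C\frac{L(a_0+a_1)\tau}T.$$
Write $D=\|\Delta\|\vee\varepsilon$. We have $a_0^2+La_1^2\le4\alpha^2D^2\Gamma(\varepsilon)$. We also have $L(a_0+a_1)\le C\alpha D\,\Gamma'(\varepsilon)$, because both $LK/\alpha$ and $L\sigma_1/(\alpha\varepsilon)$ are at most $\Gamma(\varepsilon)$. Hence $T\ge C\tau\Gamma'(\varepsilon)$ implies
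$$\mathbb P\big(\|\bar G(\theta)-g(\theta)\|>\alpha D/64\big)\le e^{-\tau}.\tag{A.8}$$

**Part (i).** Take $\tau=150u$. For $D\le2R$, the errors in (A.8) and (2.2) sum to at most $3\alpha R/64$. Thus (3.3) holds, and Theorem 3.1 applies.

**Part (ii).** Let $r_i=\min\{r,2^i\varepsilon\}$ for $0\le i\le\lceil\log_2(r/\varepsilon)\rceil$. Take an $\alpha r_i/(32L_{\mathcal D})$-net of each ball $\mathcal B(\theta_\star,r_i)$, with at most $(1+64L_{\mathcal D}/\alpha)^d$ points. Assumption 2 forces $L_{\mathcal D}\ge\alpha$. By the sample size and a union bound, the accuracy in (A.8) holds at all net points with probability at least $1-\delta$.

Given $\theta$, choose the smallest $i$ with $\|\Delta\|\le r_i$. Then $r_i\le2D$. On $\mathcal E$ and the Lipschitz event,
$$\|\nabla\hat{\mathcal L}(\theta)-g(\theta)\|\le\frac{\alpha D}{128}+\frac{\alpha r_i}{16}+\frac{\alpha r_i}{64}\le\frac{\alpha D}4.$$
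One gradient step from $\theta$ therefore has error at most
$$(1-q/2)\|\Delta\|+qD/4\le(1-q/4)D.$$
The iterates remain in the ball, and induction proves the claim. ∎

### A.7 Proof of Corollary 6.1

Take one row as the parameter, holding the others at their true values. Its gradient involves only the corresponding coordinate of $h_{t+1}$, so it is computable. Choose a measurable version of $\varphi'$ with values in $[\gamma,1]$. Then
$$b=\big(\varphi(\theta^\top h)-\varphi(\theta_\star^\top h)\big)\varphi'(\theta^\top h)\,h.$$
Consequently $\langle\Delta,b\rangle\ge\gamma^2\langle\Delta,h\rangle^2$ and $|\langle v,b\rangle|\le|\langle v,h\rangle\langle\Delta,h\rangle|$.

The most recent excitation and noise give $\mathbb Ehh^\top\succeq(1+\sigma^2)I$. Gaussian concentration and (A.4) give $\|\langle v,h\rangle\|_4\le C\sqrt\Lambda$ for unit $v$. So Assumptions 2 and 3 hold with the stated $\alpha$, with $\beta=K=C\Lambda$, $\sigma_0=C\sigma\sqrt\Lambda$ and $\sigma_1=0$. Apply Theorem 5.1 with $d=n$ and take a union bound over the rows. ∎

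## B Proofs of the Lower Bounds

Suppose $\mathsf P(A)\ge1-\delta$ and $\mathsf Q(A)\le b\le1/2$, where $\delta\le1/16$. The data processing inequality gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)+\mathrm{KL}(\mathsf Q\|\mathsf P)\ge\big(\mathsf P(A)-\mathsf Q(A)\big)\log\frac{\mathsf P(A)\mathsf Q(A^c)}{\mathsf Q(A)\mathsf P(A^c)}\ge\frac14\log\frac1{b\delta}.\tag{B.1}$$
Any internal randomness of an algorithm is included in these laws.

### B.1 Proof of Theorem 5.3

We construct two models and use whichever gives the larger bound.

**The noise term.** Assume $\sigma_0>0$. Let $h_{t+1}=\sqrt\alpha\,\theta_\star+w_t$ with $w_t\sim\mathcal N(0,(\sigma_0^2/\alpha)I_d)$. The sample gradient is $\alpha\Delta-\sqrt\alpha\,w_t$, so all the assumptions hold.

Let $\mathsf P_v$ be the law of the data when $\theta_\star=v$, and let $A_v=\{\|\hat\theta-v\|\le\varepsilon\}$. Averaging over $v$ uniform in $\mathcal B(0,2\varepsilon)$ shows that $\mathsf P_0(A_v)\le2^{-d}$ for some $v$. Each divergence between $\mathsf P_v$ and $\mathsf P_0$ is at most $2T\alpha^2\varepsilon^2/\sigma_0^2$. By (B.1),
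$$T\ge c\,(d+\log(1/\delta))\frac{\sigma_0^2}{\alpha^2\varepsilon^2}.$$

**The memory terms.** Put $K_1=K+\sigma_1/r$ and $p=3\alpha^2/(LK_1^2)\le1/3$. Let $z_t$ be standard Gaussian in $\mathbb R^d$ with probability $p$, and zero otherwise. Let $w_t=0$.

The state consists of a shift register holding $(z_{t-1},\dots,z_{t-L+1})$, initially zero, and $L$ outputs
$$y^{(j)}_{t+1}=\sqrt{\frac\alpha{Lp}}\;\langle z_{t-j},\theta_\star\rangle,\qquad0\le j<L.$$
The update is Lipschitz and forgets its initial state after $L$ steps, so the system is stable. Truncation leaves the register unchanged, and for $t\ge L$,
$$\nabla\ell(\theta,x_t)=\nabla\ell(\theta,\bar x_t)=\frac\alpha{Lp}\sum_{j<L}z_{t-j}z_{t-j}^\top\Delta.$$
Its mean is $\alpha\Delta$. Its variance in any unit direction is at most $3\alpha^2\|\Delta\|^2/(Lp)=K_1^2\|\Delta\|^2$. Since $\xi_t=0$ and $K_1\|\Delta\|\le\sigma_1+K\|\Delta\|$ on the ball, all the assumptions hold.

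Draw $\theta_\star$ uniformly from the sphere of radius $2\varepsilon$. Condition on the excitations and let $E$ be their span. Reflection in $E$ preserves both the prior and the data.

If $\dim E\le d/2$, symmetry shows that the component of $\theta_\star$ in $E^\perp$ has norm at least $\sqrt2\,\varepsilon$ with probability at least $1/2$. In that case no estimate is within $\varepsilon$ of both $\theta_\star$ and its reflection. So the conditional failure probability is at least $1/4$. It follows that
$$\mathbb P\big(\mathrm{Bin}(T,p)\le d/2\big)\le4\delta\le1/4.$$
Markov's inequality gives $Tp\ge3d/8$. Also $e^{-2Tp}\le(1-p)^T\le4\delta\le\sqrt\delta$, so $Tp\ge\frac14\log(1/\delta)$. Finally,
$$\frac1p\ge\frac L{3\alpha^2}\Big(K^2+\frac{\sigma_1^2}{r^2}\Big).$$
When $r=4\varepsilon$ or $\sigma_1=0$, this gives the remaining terms of $\Gamma(\varepsilon)$. ∎

### B.2 Proof of Theorem 5.4

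**Construction.** Fix a smooth nondecreasing function $\omega$ with $\omega(s)=8\pi s$ on $[0,1/16]$ and $\omega(s)=\pi$ for $s\ge1/8$. With $s=\|\Delta\|$, define
$$\Xi(\Delta)=\tfrac12\Big(\frac{\sin\omega(s)}s\,\Delta,\ 1-\cos\omega(s)\Big)\in\mathbb R^{d+1}.$$
This map is smooth, vanishes at $0$, and equals $(0,1)$ for $s\ge1/8$. Its squared norm is $\chi(s)=\sin^2(\omega(s)/2)$.

Write the state as $h=(h',h'')\in\mathbb R^d\times\mathbb R^{d+1}$ and put $X=\sqrt{1-\rho^2}\,h'/\sigma$. For $a\in(0,1]$, set $\lambda=a\sigma\sqrt{(1-\rho)/(1+\rho)}$ and
$$f(\theta,X)=3+\frac a2\|\theta\|^2-e^{\|\theta\|^2/2}\sin\langle\theta,X\rangle.$$
For $\|\theta\|\le1$ we have $1\le f\le6$. The system indexed by $v\in\mathcal B(0,1/4)$ has $\theta_\star=v$ and
$$\phi_v(h;\theta)=\Big(\rho h'+\lambda\theta,\ \sqrt{2f(\theta,X)}\;\Xi(\theta-v)\Big).$$
To define it for all $\theta$, multiply the second block by a fixed smooth cutoff that equals one on $\mathcal B(0,4/5)$ and is supported in the open unit ball.

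The true dynamics are $h_{t+1}=(\rho h_t'+\lambda v,0)+w_t$. Thus Assumption 1(b) holds with $C_\rho=1$, $B=0$ and the stated $L$. In stationarity, $X\sim\mathcal N(av,I_d)$.

**One-point convexity.** On $\mathcal B(v,1/2)$ we have $b=\lambda^2\Delta+\nabla_\theta(\chi(s)f)$. Moreover,
$$\bar f(\theta):=\mathbb Ef(\theta,X)=3+\frac a2\|\theta\|^2-\sin(a\langle\theta,v\rangle),$$
$$\nabla\bar f(\theta)=a\Delta+a\big(1-\cos(a\langle\theta,v\rangle)\big)v.$$
Since $|\langle\theta,v\rangle|\le3/16$, the last term has norm at most $a/200$. Using $\bar f\ge1$,
$$\langle\Delta,g(\theta)\rangle\ge s\chi'(s)+a\chi(s)(s^2-s/200).$$
For $s\ge1/16$, we have $\chi\ge1/2$ and $\chi'\ge0$, so the right side is at least $as^2/4$. For $s\le1/16$, we have $s\chi'(s)\ge64\pi s^2$ and $a\chi(s)s/200\le s^2$, which gives the same bound. So we may take $\alpha=a/4$.

**Gradient noise.** We have $\chi(s),\chi'(s)\le Cs$. For a unit vector $e$, direct differentiation gives
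$$|\langle e,b\rangle|\le Cs(1+|\langle e,X\rangle|),\qquad\|Je\|\le C(1+|\langle e,X\rangle|).$$
Also $\xi_t=-J^\top w_t$. The remaining assumptions therefore hold with $\sigma_1=0$, $\sigma_0=C\sigma$ and $\beta=K=K_0$, for an absolute constant $K_0$. Choose $a=4K_0/\kappa$, which is at most one when $\kappa\ge4K_0$.

**Indistinguishability.** Define a reference oracle by replacing $\Xi$ with the constant $(0,1)$. It does not depend on $v$, and it agrees with the true oracle outside $\mathcal B(v,1/8)$. Let $A_v$ be the event that the algorithm, run with the reference oracle and stopped at its query budget, queries or outputs a point of $\mathcal B(v,1/8)$.

Let $\mathsf P_v$ be the trajectory law of system $v$. Outside $A_v$, the true run coincides with the reference run and fails. Hence $\mathsf P_v(A_v)\ge1-\delta$.

The reference run produces at most $2^{d/2}$ points. Averaging over $v$ uniform in $\mathcal B(0,1/4)$ therefore gives some $v$ with $\mathsf P_0(A_v)\le2^{-d/2}$. By the chain rule for relative entropy,
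$$\mathrm{KL}(\mathsf P_v\|\mathsf P_0)=\mathrm{KL}(\mathsf P_0\|\mathsf P_v)=\frac{a^2\|v\|^2}2\Big(1+T\,\frac{1-\rho}{1+\rho}\Big).$$
Now (B.1) yields $1+T(1-\rho)\ge c\kappa^2(d+\log(1/\delta))$. For $\kappa\ge C$ the additive one can be absorbed. Since $L\le2/(1-\rho)$, the theorem follows. ∎
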